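# Gradual Ascent Is Attracted to Fake Flat Minima in Domain Generalization: The Implicit Bias of DGSAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum of a multi-domain loss is *fake flat* when the total loss is flat there but the losses of the individual domains are sharp. Decreased-overhead Gradual SAM (DGSAM) was designed to avoid such minima by ascending the $S$ source losses one after another. We ask which minima it actually prefers, and we answer by deriving its limiting flow along a manifold of minimizers. The preference is the reverse of the intended one, for both mechanisms that make a minimum fake flat. When the domain gradients cancel, full-batch DGSAM performs gradient **ascent** on average individual sharpness, for every $S\ge2$. For a general gradual schedule, the sign is decided by Pearson's $\chi^2$ statistic of its visit counts. When the domain gradients vanish, a second-order flow takes over. For exchangeable domains it descends an explicit potential that, at fixed global sharpness, strictly decreases with individual sharpness. In a diagonal linear network, DGSAM therefore abandons the invariant predictor even when that predictor uniquely minimizes both kinds of sharpness. Removing the gradual perturbation restores the intended bias at the same cost.

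## 1 Introduction

Domain generalization (DG) trains a model on several source domains in order to use it on a new one. Sharpness-Aware Minimization (SAM) [1] is a popular optimizer for this task. Song et al. [2] observed that flatness of the total loss can conceal sharpness in every domain. Their proof identifies two causes: the domain gradients may be nonzero and cancel, or they may vanish while the domain Hessians are large in different directions.

Their remedy, DGSAM, takes one normalized ascent step per domain in random order, revisits the first domain, and descends along the sum of the $S+1$ gradients it has computed. Their convergence theorem concerns stationarity of the total loss, so it does not distinguish between minima. Their argument about sharpness observes that each gradient contains a term involving the Hessian of its domain, but it does not determine the sign of the effect. This leaves a basic question: *given a choice among minima of the total loss, does DGSAM move toward the individually flat ones?*

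We show that it can move systematically away from them. Our contributions are threefold.

First, when gradients cancel, we prove that full-batch DGSAM follows gradient ascent on average individual sharpness. We give the exact mini-batch correction and classify all gradual schedules. A full-batch schedule that covers every domain needs more than $S+\sqrt S$ gradients to obtain the intended sign.

Second, when gradients vanish, we derive the limiting flow for squared losses with batch size one and positively correlated domains. For exchangeable domains, with global curvature $G$ and individual curvature $I$, DGSAM descends
$$
S^2G^2+\frac{S(2S-1)}{6(S-1)}\,(SG-I)^2,\qquad\text{where } I<SG .
$$
Global sharpness minimization is indifferent to $I$ at fixed $G$, whereas DGSAM prefers it large.

Third, we solve a model with one invariant feature and one private feature per domain. The threshold for selecting the invariant predictor is $1$ under individual sharpness, $S$ under global sharpness, and $(S+1)(2S+1)/6$ under DGSAM.

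All results concern the discrete random iterates, with explicit error rates for small learning rate and radius.

## 2 Preliminaries and Related Work

### 2.1 Domain Generalization

There are $S\ge2$ source domains. Domain $i$ has a finite set $\mathcal B_i$ of possible mini-batches, with smooth ($C^\infty$) losses $\ell_b$, $b\in\mathcal B_i$. The sets $\mathcal B_i$ are disjoint. With $B_i$ uniform on $\mathcal B_i$, put
$$
\mathcal L_i=\mathbb E\,\ell_{B_i},\qquad \mathcal L_{\rm s}=\frac1S\sum_{i=1}^S\mathcal L_i,\qquad H_i=\nabla^2\mathcal L_i .
$$
The *full-batch* case is $|\mathcal B_i|=1$. Following [2], the individual sharpness is $\mathcal S_i(\theta;\rho)=\max_{\|\epsilon\|\le\rho}\mathcal L_i(\theta+\epsilon)-\mathcal L_i(\theta)$. The global sharpness is the same quantity for $\mathcal L_{\rm s}$. Define
$$
R=\frac1S\sum_i\mathbb E\|\nabla\ell_{B_i}\|,\qquad I=\frac1S\sum_i\lambda_{\max}(H_i),\qquad G=\lambda_{\max}(\nabla^2\mathcal L_{\rm s}).
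$$
At a minimizer of $\mathcal L_{\rm s}$, the global sharpness is $\rho^2G/2+O(\rho^3)$. With full batches, the average individual sharpness is $\rho R+O(\rho^2)$. At a common minimizer of all the $\mathcal L_i$, it is $\rho^2I/2+O(\rho^3)$.

### 2.2 Sharpness-Aware Minimization

We study a family of updates that contains DGSAM. A *scheme* consists of a pattern $(i_1,\dots,i_N)\in\{1,\dots,S\}^N$ and sets $A_j\subseteq\{1,\dots,j-1\}$. Each iteration independently draws a uniform permutation $l$ of the domains and batches $B_1,\dots,B_S$. It sets $b_j=B_{l(i_j)}$ and computes
$$
g_j=\nabla\ell_{b_j}\Big(\theta_t+\rho\sum_{k\in A_j}\frac{g_k}{\|g_k\|}\Big),\qquad
\theta_{t+1}=\theta_t-\frac\eta N\sum_{j=1}^Ng_j. \tag{1}
$$
The scheme is *gradual* if $A_j=\{1,\dots,j-1\}$ for all $j$. DGSAM [2, Algorithm 1] is the gradual scheme with pattern $(1,2,\dots,S,1)$, and its learning rate $\gamma$ equals $\eta/S$. We write
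$$
p_j=\#\{k\in A_j:i_k=i_j\},\qquad q_j=|A_j|-p_j .
$$
Thus query $j$ is perturbed $p_j$ times by its own domain and $q_j$ times by other domains.

Let $\Gamma$ be a smooth embedded manifold of minimizers. Write $P$ for the orthogonal projection onto its tangent space and $\nabla_\Gamma$ for the gradient along it. Throughout, $\eta,\rho\in(0,\frac12]$ and $\Lambda=\log\frac1{\eta\rho}>1$.

**Definition 2.1.** Let $V$ be a smooth tangent field on $\Gamma$, and let $s,\varepsilon$ be functions of $(\eta,\rho)$. The iterates *follow $V$ with time step $s$ and accuracy $\varepsilon$* if the following holds. For every solution $X:[0,T]\to\Gamma$ of $\dot X=V(X)$, there are $C,\varepsilon_0>0$ such that
$$
\mathbb E\min\Big\{1,\ \max_{t\le T/s}\|\theta_t-X(st)\|\Big\}\le C\varepsilon
$$
whenever $\varepsilon\le\varepsilon_0$ and $\|\theta_0-X(0)\|\le\rho\varepsilon$.

Describing implicit bias by a flow on $\Gamma$ follows Li et al. [3] and Wen et al. [4]. The latter show, under regularity conditions, that SAM descends the top Hessian eigenvalue with full batches and the Hessian trace with batch size one. Compagnoni et al. [5] and Luo et al. [6] identify the expected gradient norm as the first-order regularizer of mini-batch SAM.

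Chains of *descent* steps in random order are known to align gradients. This underlies Reptile [7] and Fish [8], the analyses of SGD in [9–11], and Nexus [12], which uses normalized steps. Our first-order calculation uses their Taylor expansion, and their results already suggest that an ascent chain should misalign gradients. We add the exact identification with individual sharpness, the effect of repeated visits, and a guarantee over the whole time scale on which minima are selected. At common minimizers the first-order term has no tangential part, so Section 3.2 needs a different argument. Related recent work argues that flatness and gradient alignment are both needed in DG [13], and reports that additional ascent steps can degrade SAM on a single loss [14].

## 3 Rethinking Gradual Perturbation in Domain Generalization

We treat the two causes of fake flatness in turn. Section 3.1 considers gradients that cancel, and Section 3.2 considers gradients that vanish.

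### 3.1 Cancelling Gradients: Ascent on Individual Sharpness

**Assumption 3.1.** Every point of $\Gamma$ is a local minimizer of $\mathcal L_{\rm s}$, and there the kernel of $\nabla^2\mathcal L_{\rm s}$ is the tangent space of $\Gamma$. No batch gradient $\nabla\ell_b$ vanishes on $\Gamma$.

Put $u_b=\nabla\ell_b/\|\nabla\ell_b\|$ and $m_i=\mathbb E\,u_{B_i}$.

**Theorem 3.2.** *Under Assumption 3.1, every scheme follows*
$$
V=-\alpha\nabla_\Gamma R+\frac\beta S\sum_{i=1}^SPH_im_i,\qquad
\alpha=\frac1N\sum_jp_j,\quad \beta=\frac1{N(S-1)}\sum_jq_j, \tag{2}
$$
*with time step $\eta\rho$ and accuracy $\rho+\sqrt{\eta\Lambda/\rho}$. With full batches, $V=(\beta-\alpha)\nabla_\Gamma R$. For DGSAM, $\alpha=\frac1{S+1}$ and $\beta=\frac{S+2}{2(S+1)}$, so its full-batch flow is*
$$
\dot X=+\frac{S}{2(S+1)}\,\nabla_\Gamma R(X). \tag{3}
$$

The proof is in Appendix B.1. Along (3), the leading term of the average individual sharpness strictly increases unless the starting point is critical. This holds on every landscape satisfying the assumption.

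Two domains show why. Take $\mathcal L_{1,2}(x,z)=x^2/2\pm x\phi(z)$ with $\phi>0$, so that $\Gamma=\{x=0\}$ and $R=\phi$ on $\Gamma$. Ascent on domain 1 moves $x$ to $\rho$, which is a *descent* step for domain 2. The gradient of domain 2 at that point has $z$-component $-\rho\phi'$. The next step returns to $x\approx0$, so the final query makes no first-order correction. The update therefore increases $\phi$.

Mini-batches can change the balance. Suppose the batch Hessians have norm at most $L$ and $\mathbb E\big\|u_{B_i}-\nabla\mathcal L_i/\|\nabla\mathcal L_i\|\big\|\le\delta$ for all $i$. Since $\nabla R=\frac1S\sum_i\mathbb E[\nabla^2\ell_{B_i}u_{B_i}]$, the field (2) is within $(\alpha+\beta)L\delta$ of its full-batch value. The reversal thus persists for accurate batches. For very noisy batches the $m_i$ are small, and the flattening term $-\nabla_\Gamma R/(S+1)$ can dominate. That term comes entirely from the one repeated batch.

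### 3.2 Vanishing Gradients: A Reward for Misaligned Curvature

We next consider interpolation with batch size one.

**Assumption 3.3.** Each loss is $\ell_b=f_b^2/2$ for a smooth residual $f_b$, and $\Gamma$ is the common zero set of the residuals within an open set. On $\Gamma$, the vectors $a_b=\nabla f_b$ are linearly independent. With $e_b=a_b/\|a_b\|$, the correlation $c_{bb'}=\langle e_b,e_{b'}\rangle$ is positive whenever $b$ and $b'$ belong to different domains.

The normalized gradient in (1) is now $\operatorname{sgn}(f_b)\nabla f_b/\|\nabla f_b\|$, where we set $\operatorname{sgn}0=1$. Let $K=(\langle a_b,a_{b'}\rangle)$ be the Gram matrix. We use either of two conditions on $\Gamma$ to show that the iterates stay near it.

* **Dominance.** For all $i$ and $b\in\mathcal B_i$, the number $\bar c_b=\sum_{k\ne i}\mathbb E\,c_{bB_k}$ satisfies $(S-2)\bar c_b<2$.
* **Exchangeability.** Each domain has one residual. All diagonal entries of $K$ equal a function $\lambda$, and all other entries equal a function $\mu$.

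Since $\bar c_b<S-1$, dominance is automatic for $S\le3$. Four of the five benchmarks in [2] have $S=3$.

**Theorem 3.4.** *Under Assumption 3.3 and either condition, DGSAM follows*
$$
V=-\frac1N\,\mathbb E\sum_{j=1}^N\langle a_{b_j},v_j\rangle\,P\,\nabla^2f_{b_j}v_j,\qquad v_j=\sum_{k\in A_j}e_{b_k}, \tag{4}
$$
*with time step $\eta\rho^2$ and accuracy $\rho+\eta\Lambda$. Under exchangeability, $I<SG$ and*
$$
V=-\frac{\nabla_\Gamma\Phi}{4(S+1)I},\qquad
\Phi=S^2G^2+\frac{S(2S-1)}{6(S-1)}\,(SG-I)^2. \tag{5}
$$

The proof is in Appendix B.2. Note that $\partial\Phi/\partial I<0$. If all points of $\Gamma$ have the same $G$, then (5) is gradient ascent on $I$ up to a change of time.

A version of this effect holds without exchangeability. Expanding the last $v_j$ in (4) gives
$$
V=-\sum_{b,b'}M_{bb'}P\nabla^2f_b\,a_{b'},\qquad
M_{bb'}=\frac1{N\|a_{b'}\|}\,\mathbb E\sum_{k<j}\langle a_b,v_j\rangle\mathbf 1\{b_j=b,\ b_k=b'\}. \tag{6}
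$$
The matrix $M$ depends only on $K$. Gradient descent on a smooth function $\Psi(K)$ has the same form, with $M=2\nabla\Psi$. If $\Psi$ is increasing in the positive semidefinite order, as the trace and the top eigenvalues are, then this matrix is positive semidefinite. The matrix of DGSAM is instead negative on every contrast between two domains.

**Proposition 3.5.** *Let $K$ be positive definite, with positive entries between different domains. Let $z$ equal $1$ on one domain, $-1$ on another, and $0$ elsewhere. Then $z^\top Mz<0$.*

*If $K$ also satisfies dominance, there is a landscape covered by Theorem 3.4, with Gram matrix $K$ at the starting point, on which the flow initially strictly increases every nonzero eigenvalue of every $H_i$ and of $\nabla^2\mathcal L_{\rm s}$.*

The proof is in Appendix B.3.

## 4 Methodology

### 4.1 Limitations of Longer Schedules

One might hope to repair DGSAM by making more passes or by changing the order of visits. The next result settles this when gradients cancel. Let $n_i$ be the number of occurrences of $i$ in the pattern, and put
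$$
\chi^2=\sum_{i=1}^S\frac{(n_i-N/S)^2}{N/S}.
$$

**Theorem 4.1.** *Under Assumption 3.1, a full-batch gradual scheme follows $-\kappa\nabla_\Gamma R$, where*
$$
\kappa=\frac12\Big(\frac{\chi^2}{S-1}-1\Big).
$$
*A gradual scheme with $S+k$ gradients that visits every domain and has $\kappa>0$ exists if and only if $k^2>S+k$.*

The proof is in Appendix C. The order of the pattern is irrelevant, and any number of complete passes gives $\kappa=-\frac12$. Independent uniform visits have $\mathbb E\chi^2=S-1$. Gradual ascent therefore flattens the domains exactly when its visit counts are more uneven than those of independent sampling are on average. For $S\le3$, every gradual scheme that covers all domains and costs less than SAM's $2S$ gradients has $\kappa<0$.

### 4.2 Direct Perturbation

Keep the pattern $(1,\dots,S,1)$, but take $A_j=\varnothing$ for $j\le S$ and $A_{S+1}=\{1\}$. This *direct scheme* combines an ordinary gradient step with a SAM step on one random domain. It also uses $S+1$ gradients, so it isolates the effect of the gradual perturbation.

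**Proposition 4.2.** *Under Assumption 3.1, the direct scheme follows $-\nabla_\Gamma R/(S+1)$ for every batch size. Under Assumption 3.3, it follows*
$$
-\frac{\nabla_\Gamma\operatorname{tr}\nabla^2\mathcal L_{\rm s}}{2(S+1)},
$$
*and this trace equals $I$ when each domain has one residual. The time steps and accuracies are those of Theorems 3.2 and 3.4, respectively.*

The proof is in Appendix C. These are the regularizers expected from [4–6].

## 5 Solvable Models

### 5.1 Unbounded Sharpening Under Conflicting Labels

Let $\mathcal L_i(w)=\frac12(w_1w_2-y_i)^2$, where the labels have mean $\bar y>0$ and no $y_i$ equals $\bar y$. The positive branch $\Gamma$ of $w_1w_2=\bar y$ satisfies Assumption 3.1. On it,
$$
R=\|w\|\cdot\frac1S\sum_i|y_i-\bar y|,\qquad G=\|w\|^2 .
$$
Both are minimized at $w_1=w_2$, their only critical point. From any other point, the flow (3) moves outward at bounded speed and cannot stop, so $\|w\|\to\infty$. Hence, once the accuracy in Theorem 3.2 is small enough, DGSAM exceeds any prescribed values of $R$ and $G$ with high probability. Meanwhile its total loss stays arbitrarily close to optimal.

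### 5.2 Loss of the Invariant Feature

Consider the diagonal linear network $x\mapsto\sum_{k=0}^Sw_k^2x_k$. Every domain has label $1$ and invariant feature $x_0=1$. Domain $i$ also has a private feature $x_i=r>0$, and its other features are zero. Thus $f_i(w)=w_0^2+rw_i^2-1$.

The zero-loss set $\Gamma$ in the positive orthant is a curve, parametrized by $\omega=w_0^2\in(0,1)$. Its endpoint $\omega=1$ is the invariant predictor. On an unseen domain that lacks the private features, the loss is $(1-\omega)^2/2$.

**Theorem 5.1.** *On this curve,*
$$
I=4\big(\omega+r(1-\omega)\big),\qquad G=4\big(\omega+\tfrac rS(1-\omega)\big).
$$
*Put $J=(S-1)S(2S-1)/6$, and let $\omega^*$ be the point of $[0,1]$ nearest to*
$$
\frac{r(r-S)}{(r-S)^2+J}.
$$
*For every starting point on $\Gamma$ and every $\delta>0$, there is $T$ such that, after $\lfloor T/(\eta\rho^2)\rfloor$ iterations of DGSAM, $|w_0^2-\omega^*|<\delta$ with probability $1-O(\rho+\eta\Lambda)$. Moreover, $\omega^*=1$ if and only if $r\ge(S+1)(2S+1)/6$.*

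The proof is in Appendix D. The three selection rules compare as follows.

| Selection rule | Uniquely selects the invariant predictor when |
|---|---|
| Individual sharpness (direct scheme) | $r>1$ |
| Global sharpness | $r>S$ |
| DGSAM | $r\ge(S+1)(2S+1)/6$ |

At $r=S$, the global curvature is constant and $\omega^*=0$. Started near the invariant predictor, DGSAM carries the ratio $I/G$ from nearly $1$ to nearly $S$. These are the smallest and largest values possible for positive semidefinite domain Hessians.

For $S<r<(S+1)(2S+1)/6$, the invariant predictor uniquely minimizes both $I$ and $G$, yet DGSAM leaves it. With $S=5$ and $r=6$, for example, its prediction on the unseen domain falls from nearly $1$ to $6/31$.

## 6 Discussion and Future Directions

Most perturbations in a gradual scheme are computed on one domain and applied to another. Where gradients cancel, the other domains' Hessians sum to the negative of a domain's own Hessian in tangential directions, which reverses the sign of the regularizer. Where gradients vanish, these perturbations penalize the curvature that the domains share. Both effects favor fake flat minima.

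Our results concern plain gradient updates with small $\eta$ and $\rho$, started near a manifold of minimizers. They do not contradict the measurements in [2], which use Adam and mini-batches. Equation (2) suggests a testable explanation of those measurements: any flattening may come from batch noise in the repeated query. Comparing DGSAM with the direct scheme across batch sizes would test this. We have not run that experiment. The second-order flow for larger batches, or for correlations of mixed sign, also remains open.

# Appendix

## A Preliminary Lemmas

Write $\mathbb E_t$ for expectation given the first $t$ iterations, and $\Delta Y=Y_{t+1}-Y_t$. The first lemma is a standard drift estimate in the manner of Hajek [15].

**Lemma A.1.** *Let $U_t$ be adapted, $\tau$ a stopping time, $h>0$, $c_0\in(0,1]$ and $U_0\le U_*$. Suppose that on $\{t<\tau\}$ we have $|\Delta U|\le h$, and also $\mathbb E_t\Delta U\le-c_0h$ if $U_t\ge U_*$. Then for $x>0$,*
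$$
\Pr\Big(\max_{t\le n\wedge\tau}U_t\ge U_*+h+x\Big)\le(n+1)e^{-c_0x/h}.
$$

*Proof.* Put $Z_t=\exp(c_0(U_{t\wedge\tau}-U_*-h)/h)$. If $t<\tau$ and $U_t\ge U_*$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_tZ_{t+1}\le Z_t$. If $t<\tau$ and $U_t<U_*$, then $Z_{t+1}\le1$. Hence $Z_t+n-t$, for $t\le n$, is a nonnegative supermartingale starting at a value at most $n+1$. Apply the maximal inequality. ∎

Fix a solution $X:[0,T]\to\Gamma$ and put $n=\lfloor T/s\rfloor$. Choose $r_0>0$ so small that the nearest-point projection $\pi$ onto $\Gamma$ is smooth on the closed $3r_0$-neighborhood of $X([0,T])$. We shrink $r_0$ when needed. On $\Gamma$ we have $D\pi=P$.

Let $\xi_t=\pi(\theta_t)$, and let $\tau_0$ be the first time $\theta_t$ is farther than $r_0$ from $X([0,T])$. For small $\eta,\rho$, all queries before $\tau_0$ and the iterate $\theta_{\tau_0}$ lie in the larger neighborhood. Constants below may depend on the losses, the scheme and $X$, but not on $\eta,\rho,t$.

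**Lemma A.2.** *Suppose $s\le\varepsilon$ and $\|\theta_0-X(0)\|\le\varepsilon$. Let $\tau_1$ be a stopping time and $\tau=\tau_0\wedge\tau_1$. Assume:*

1. *$\Pr(\tau_1\le n\wedge\tau_0)=O(\varepsilon)$;*
2. *$\|\theta_t-\xi_t\|=O(\varepsilon)$ for $t\le\tau$;*
3. *for $t<\tau$, $\ \mathbb E_t\Delta\xi=sV(\xi_t)+O(s\varepsilon)$ and $\mathbb E_t\|\Delta\xi\|^2=O(s\varepsilon^2)$.*

*Then the bound in Definition 2.1 holds.*

*Proof.* Let $Y$ be the largest norm, over $t\le n$, of the martingale part of $\xi_{t\wedge\tau}$. Doob's inequality gives $\mathbb EY^2=O(ns\varepsilon^2)=O(\varepsilon^2)$. The field $V$ is Lipschitz on compact sets, and $X(st+s)-X(st)=sV(X(st))+O(s^2)$. So for $t\le n\wedge\tau$,
$$
\|\xi_t-X(st)\|\le Y+O(\varepsilon)+Cs\sum_{k<t}\|\xi_k-X(sk)\|.
$$
Grönwall's inequality and condition 2 yield
$$
\mathbb E\max_{t\le n\wedge\tau}\|\theta_t-X(st)\|=O(\varepsilon).
$$
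If $\tau_0\le n\wedge\tau_1$, this maximum exceeds $r_0$. That event has probability $O(\varepsilon)$ by Markov's inequality. Together with condition 1, this gives $\Pr(\tau\le n)=O(\varepsilon)$, and the claim follows. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.2

Here $s=\eta\rho$ and $\varepsilon=\rho+\sqrt{\eta\Lambda/\rho}$. In particular, $\eta\le\eta\Lambda\le\rho\varepsilon^2$.

**Mean update.** The batch gradients are bounded away from zero near $X([0,T])$. Thus $g_k/\|g_k\|=u_{b_k}+O(\rho)$ and
$$
g_j=\nabla\ell_{b_j}+\rho\sum_{k\in A_j}\nabla^2\ell_{b_j}u_{b_k}+O(\rho^2),
$$
with all terms on the right evaluated at $\theta_t$. The first term has mean $\nabla\mathcal L_{\rm s}$.

If $i_k=i_j$, then $b_k=b_j$ and the summand is $\nabla\|\nabla\ell_{b_j}\|$, which has mean $\nabla R$. Otherwise the two domains form a uniform ordered pair of distinct indices, and their batches are independent. The summand then has mean $\frac1{S(S-1)}\sum_{i\ne i'}H_im_{i'}$. Therefore
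$$
\mathbb E_t\Delta\theta=-\eta\big(\nabla\mathcal L_{\rm s}+\rho F+O(\rho^2)\big),\qquad
F=\alpha\nabla R+\frac\beta S\sum_{i\ne i'}H_im_{i'} . \tag{7}
$$
On $\Gamma$ we have $P\sum_iH_i=0$. It follows that $P\sum_{i\ne i'}H_im_{i'}=-\sum_iPH_im_i$, so $-PF$ is the field (2).

**Normal motion.** Put $\nu=\theta_t-\xi_t$ and $U_t=\|\nu\|=\operatorname{dist}(\theta_t,\Gamma)$. Before $\tau_0$, we have $|\Delta U|\le\|\Delta\theta\|\le h:=C_1\eta$. Since $\nu$ is normal to $\Gamma$ at $\xi_t$, Assumption 3.1 gives $\langle\nu,\nabla\mathcal L_{\rm s}(\theta_t)\rangle\ge2c_1U_t^2$ for some $c_1>0$, provided $r_0$ is small. Also,
$$
U_{t+1}\le\|\nu+\Delta\theta\|\le U_t+\frac{\langle\nu,\Delta\theta\rangle}{U_t}+\frac{\|\Delta\theta\|^2}{2U_t}.
$$
Let $U_*=C_2(\rho+\sqrt{\eta\Lambda})$ with $C_2$ large. For $U_t\ge U_*$, equation (7) gives
$$
\mathbb E_t\Delta U\le-2c_1\eta U_t+O(\eta\rho+\eta^2/U_t)\le-c_1\eta U_* .
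$$
Let $\tau_1$ be the first time that $U_t\ge3U_*$. Note that $U_0,h\le U_*=O(\varepsilon)$. Lemma A.1 with $c_0=c_1U_*/C_1$ and $x=U_*$ gives
$$
\Pr(\tau_1\le n\wedge\tau_0)\le(n+1)\exp\Big(-\frac{c_1U_*^2}{C_1^2\eta}\Big)\le(n+1)(\eta\rho)^2=O(\varepsilon)
$$
for large $C_2$. This proves conditions 1 and 2 of Lemma A.2.

**Tangential motion.** For $t<\tau$,
$$
\Delta\xi=D\pi(\theta_t)\Delta\theta+O(\eta^2),\qquad D\pi(\theta_t)=P(\xi_t)+O(U_*).
$$
Expanding (7) around $\xi_t$ gives
$$
\mathbb E_t\Delta\theta=-\eta\big(\nabla^2\mathcal L_{\rm s}(\xi_t)\nu+\rho F(\xi_t)+O(U_*^2)\big).
$$
The projection annihilates the first term, and $U_*^2+\eta=O(\rho\varepsilon)$. Hence $\mathbb E_t\Delta\xi=sV(\xi_t)+O(s\varepsilon)$. Finally, $\|\Delta\xi\|^2=O(\eta^2)=O(s\varepsilon^2)$, so Lemma A.2 applies.

With full batches, $\frac1S\sum_iH_im_i=\nabla R$. For DGSAM,
$$
(p_j,q_j)=(0,j-1)\ \text{ for } j\le S,\qquad (p_{S+1},q_{S+1})=(1,S-1). \tag{8}
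$$
Thus $\sum_jp_j=1$ and $\sum_jq_j=(S-1)(S+2)/2$, which gives (3). ∎

### B.2 Proof of Theorem 3.4

Here $s=\eta\rho^2$ and $\varepsilon=\rho+\eta\Lambda$. Put $y=(f_b(\theta_t))_b$. By linear independence, $\|y\|$ and $\|\theta_t-\xi_t\|$ are comparable. We evaluate $a_b,e_b,v_j,K,P$ and $\nabla^2f_b$ at $\xi_t$. Write $\zeta_j=\langle a_{b_j},v_j\rangle$ and $\sigma=\operatorname{sgn}y_{b_1}$.

**All queries inherit the first sign.** Suppose $\|y\|\le\delta\rho$, where $\delta$ is a small constant. We show by induction that query $j$ is made at $z_j=\theta_t+\sigma\rho v_j+O(\rho^2)$. This is clear for $j=1$. If it holds for $j$, then
$$
\begin{aligned}
f_{b_j}(z_j)&=y_{b_j}+\sigma\rho\zeta_j+O(\rho^2),\\
\nabla f_{b_j}(z_j)&=a_{b_j}+\sigma\rho\nabla^2f_{b_j}v_j+O(\|y\|+\rho^2).
\end{aligned}
$$
For $j\ge2$, positivity of the correlations bounds $\zeta_j$ below by a positive constant. So the residual has sign $\sigma$ when $\delta$ and $\rho$ are small. For $j=1$ it has sign $\sigma$ by definition. The normalized gradient is therefore $\sigma e_{b_j}+O(\rho)$, which completes the induction.

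Multiplying the two expansions and using $Pa_b=0$, we obtain
$$
g_j=\sigma\rho\zeta_ja_{b_j}+O(\|y\|+\rho^2),\qquad
Pg_j=\rho^2\zeta_jP\nabla^2f_{b_j}v_j+O(\rho\|y\|+\rho^3). \tag{9}
$$
In particular, $\|\Delta\theta\|=O(\eta\rho)$.

**A Lyapunov function.** The first formula in (9) gives
$$
\mathbb E_t\Delta y=-\eta\rho\,KW\operatorname{sgn}(y)+O\big(\eta(\|y\|+\rho^2)\big),\qquad
W_{bb'}=\frac1N\mathbb E\sum_j\zeta_j\mathbf 1\{b_j=b,\ b_1=b'\}.
$$
The entries of $W$ are nonnegative. A given domain comes first with probability $1/S$, and each other domain precedes it with probability $1/2$. Hence, for $b\in\mathcal B_i$,
$$
W_{bb}=\frac{\|a_b\|}{N|\mathcal B_i|}\cdot\frac{1+\bar c_b}{S},\qquad
\sum_{b'\ne b}W_{bb'}=\frac{\|a_b\|}{N|\mathcal B_i|}\cdot\frac{\bar c_b}{2}.
$$
We claim that there is a smooth positive definite matrix field $Q$ on $\Gamma$ such that, for some $c'>0$ uniform on compact sets,
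$$
y^\top QKW\operatorname{sgn}(y)\ge c'\|y\|\quad\text{for all }y. \tag{10}
$$
Under dominance, $W_{bb}>\sum_{b'\ne b}W_{bb'}$. Take $Q=K^{-1}$. The left side of (10) is then at least $\sum_b|y_b|(W_{bb}-\sum_{b'\ne b}W_{bb'})$.

Under exchangeability, put $c=\mu/\lambda$. Up to a common positive factor, $W$ has diagonal entries $(1+(S-1)c)/S$ and off-diagonal entries $c/2$. The former exceed the latter. So $K$ and $W$ are commuting positive definite matrices, and $Q=(KW)^{-1}$ makes the left side of (10) equal to $\|y\|_1$.

**Normal motion.** Put $U_t=(y^\top Q(\xi_t)y)^{1/2}$, which is comparable to $\|y\|$. While $t<\tau_0$ and $\|y\|\le\delta\rho$, we have $|\Delta U|\le h:=C_1\eta\rho$. The change in $Q$ contributes $O(\eta\rho U_t)$ to $\Delta U$. By concavity of the square root and (10), there is $c_1\in(0,C_1]$ with
$$
\mathbb E_t\Delta U\le-2c_1\eta\rho+O\big(\eta\|y\|+\eta\rho^2+\eta^2\rho^2/U_t\big).
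$$
Take $\delta$ small, and let $U_*=C_2\rho\varepsilon$ with $C_2$ large. Since $\varepsilon\ge\eta$, the right side is at most $-c_1\eta\rho$ when $U_t\ge U_*$ and $\varepsilon$ is small. We also have $U_0\le U_*$.

Set $c_0=c_1/C_1$ and $x=3h\Lambda/c_0$. Let $\tau_1$ be the first time that $U_t\ge U_*+h+x$. This threshold is $O(\rho\varepsilon)$, so for small $\varepsilon$ the condition $\|y\|\le\delta\rho$ does hold before $\tau$. Lemma A.1 gives
$$
\Pr(\tau_1\le n\wedge\tau_0)\le(n+1)(\eta\rho)^3=O(\varepsilon).
$$
This proves conditions 1 and 2 of Lemma A.2.

**Tangential motion.** For $t<\tau$ we have $\|y\|=O(\rho\varepsilon)$. The second formula in (9) yields
$$
\Delta\xi=P\Delta\theta+O(\|y\|\|\Delta\theta\|+\|\Delta\theta\|^2)
=-\frac sN\sum_j\zeta_jP\nabla^2f_{b_j}v_j+O(s\varepsilon).
$$
Its conditional mean is $sV(\xi_t)+O(s\varepsilon)$, and its squared norm is $O(s^2)=O(s\varepsilon^2)$. Lemma A.2 proves (4).

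**The potential.** Under exchangeability, $\zeta_j=(p_j\lambda+q_j\mu)/\sqrt\lambda$ is not random. Differentiating the entries of $K$ along $\Gamma$ gives
$$
2P\nabla^2f_i\,a_i=\nabla_\Gamma\lambda,\qquad
P(\nabla^2f_i\,a_k+\nabla^2f_k\,a_i)=\nabla_\Gamma\mu\quad(i\ne k).
$$
The two orders of a pair of domains are equally likely, so
$$
\mathbb E\,P\nabla^2f_{b_j}v_j=\frac{\nabla_\Gamma(p_j\lambda+q_j\mu)}{2\sqrt\lambda},\qquad
V=-\frac1{4N\lambda}\nabla_\Gamma\sum_j(p_j\lambda+q_j\mu)^2 .
$$
By (8), the sum equals
$$
(\lambda+(S-1)\mu)^2+J\mu^2,\qquad J=\sum_{k=1}^{S-1}k^2. \tag{11}
$$
Finally, $H_i=a_ia_i^\top$ gives $I=\lambda$. The nonzero eigenvalues of $\nabla^2\mathcal L_{\rm s}$ are those of $K/S$. Since $\mu>0$, we get $SG=\lambda+(S-1)\mu>I$. Substituting $\mu=(SG-I)/(S-1)$ in (11) gives (5). ∎

### B.3 Proof of Proposition 3.5

Condition on the batches, and index the sampled residuals by their domains. Put $x_i=\sum_{m\ne i}c_{im}\in(0,S-1)$. The conditional contribution to the $(i,k)$ entry of $NM$ is $D_{ik}\|a_i\|/\|a_k\|$, where
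$$
D_{ii}=\frac{1+x_i}S,\qquad
D_{ik}=\frac{1+x_i}S+\frac{c_{ik}}2+\frac{x_i-c_{ik}}3\quad(k\ne i).
$$
The first term comes from query $S+1$. The other terms use the fact that one specified domain precedes $i$ with probability $1/2$, and two specified domains do so with probability $1/3$.

Put $\varkappa=1+S/3$, so that $SD_{ik}>1+\varkappa x_i$ for $k\ne i$. Let $z$ be the contrast between domains $i$ and $k$. By the arithmetic–geometric mean inequality, the conditional contribution to $NS\,z^\top Mz$ is strictly less than
$$
2+x_i+x_k-2\sqrt{(1+\varkappa x_i)(1+\varkappa x_k)}. \tag{12}
$$
Assume without loss of generality that $x_k\le x_i$. The function
$$
x\mapsto(1+\varkappa x_i)(1+\varkappa x)-\Big(1+\frac{x_i+x}2\Big)^2
$$
is concave. It is nonnegative at $x=x_i$, and at $x=0$ it equals $x_i(S/3-x_i/4)\ge0$. So it is nonnegative at $x_k$, and (12) is at most zero. Averaging over the batches gives $z^\top Mz<0$.

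For the second claim, choose $\delta>0$ so small that $E=zz^\top+\delta\,\mathrm{Id}$ satisfies $\sum_{b,b'}M_{bb'}E_{bb'}<0$. Use parameters $(w,\psi)$, where $\psi$ is a scalar near zero, and residual vector
$$
f(w,\psi)=A(\psi)w,\qquad A(\psi)=K^{1/2}+\tfrac\psi2EK^{-1/2}.
$$
Then $\Gamma=\{w=0\}$ and the Gram matrix is $AA^\top$. At $\psi=0$, it equals $K$ and has derivative $E\succ0$. Assumption 3.3 and dominance persist near $\psi=0$.

The tangential component of $\nabla^2f_b\,a_{b'}$ is $(A'A^\top)_{bb'}$, which equals $E_{bb'}/2$ at $\psi=0$. So (6) gives $\dot\psi>0$ there, and the Gram matrix initially increases strictly in the positive definite order. The nonzero eigenvalues of each $H_i$ and of $\nabla^2\mathcal L_{\rm s}$ are those of a principal submatrix of the Gram matrix, multiplied on both sides by a fixed positive diagonal matrix. By the min–max principle, all of them increase strictly. ∎

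## C Proofs of Section 4

**Proof of Theorem 4.1.** For a gradual scheme, $\sum_jp_j=\sum_i\binom{n_i}2$ and $\sum_j(p_j+q_j)=\binom N2$. Also $\chi^2=\frac SN\sum_in_i^2-N$. Theorem 3.2 gives
$$
\kappa=\alpha-\beta=\frac{S\sum_i\binom{n_i}2-\binom N2}{N(S-1)}=\frac{\chi^2-(S-1)}{2(S-1)}.
$$
Suppose $N=S+k$ and every $n_i\ge1$. By convexity, $\chi^2$ is largest for the counts $(k+1,1,\dots,1)$, where it equals $k^2(S-1)/(S+k)$. This exceeds $S-1$ exactly when $k^2>S+k$. ∎

**Proof of Proposition 4.2.** The first claim is Theorem 3.2 with $\alpha=1/(S+1)$ and $\beta=0$.

For the second, follow Appendix B.2. Only the first normalized gradient is used as a perturbation. So (9) holds with $v_j=0$ for $j\le S$ and $v_{S+1}=e_{b_1}$. The matrix $W$ is diagonal with positive diagonal entries, so (10) holds with $Q=K^{-1}$. The normal and tangential estimates are unchanged, and (4) becomes
$$
V=-\frac{\mathbb E\,P\nabla^2f_{b_1}a_{b_1}}{S+1}=-\frac{\nabla_\Gamma\mathbb E\|a_{b_1}\|^2}{2(S+1)}.
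$$
On $\Gamma$ we have $\mathbb E\|a_{b_1}\|^2=\operatorname{tr}\nabla^2\mathcal L_{\rm s}$. With one residual per domain, each $H_i$ has rank one, so this trace is $I$. ∎

## D Proof of Theorem 5.1

On $\Gamma$ we have $rw_i^2=1-\omega$. The gradient $a_i$ has entry $2w_0$ in coordinate $0$ and $2rw_i$ in coordinate $i$. Thus Assumption 3.3 and exchangeability hold, with
$$
\mu=4\omega,\qquad\lambda=4\omega+4r(1-\omega).
$$
This gives the formulas for $I$ and $G$. By (11),
$$
\Phi(\omega)=16\big[(r-(r-S)\omega)^2+J\omega^2\big].
$$
This is a strictly convex quadratic, and its minimizer on $[0,1]$ is $\omega^*$.

In the coordinate $\omega$, the flow (5) reads $\dot\omega=-m(\omega)\Phi'(\omega)$, where $m$ is smooth and positive on $(0,1)$. It moves monotonically toward $\omega^*$. Its speed is bounded below on every compact subinterval that excludes $\omega^*$. Hence at some finite time $T$ it is within $\delta/2$ of $\omega^*$ and still in $\Gamma$. Theorem 3.4 and Markov's inequality transfer this to the iterates.

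Finally, $\omega^*=1$ exactly when $r(r-S)\ge(r-S)^2+J$. This is equivalent to
$$
r\ge S+\frac JS=\frac{(S+1)(2S+1)}6 . \qquad ∎
$$
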